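\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\frac1n\sum_{\xi}}
\DeclareMathOperator{\clip}{clip}

\title{DPSGD without an Error Floor via Per-Sample Momentum\\ and Self-Centered Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence bounds for differentially private stochastic gradient descent (DPSGD) level off at a floor set by privacy noise and clipping bias. Xu et al.\ showed that per-sample momentum lowers one part of this floor when the sampling noise is uncorrelated across iterations. We show that a subset of their assumptions suffices to remove the whole floor. At a fixed total budget $(\epsilon,\delta)$, in any dimension, and with $n\gtrsim\log(T/\delta)/\epsilon$ samples, our method reaches squared gradient norm $O(T^{-1/3})$ in $T$ iterations. It needs neither bounded gradients nor gradient auto-correlation, and the bound accounts for any correlation that remains in the noise. When every sample is unbiased, we also determine the iteration complexity of methods with private iterates in high dimension, up to a factor $\log(1/\delta)$.
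\end{abstract}

\section{Introduction}

Models trained on sensitive records can leak them. The usual defense is DPSGD~\cite{abadi}, which clips per-sample gradients and perturbs their average. Both steps cost accuracy, and longer training does not recover it: the clipping bias persists, and the noise per step grows with the number of steps.

Xu et al.~\cite{xu} address the two costs together. Their method, DP-PMLF, averages each sample's gradients over a window of $k$ iterations, clips the average at a threshold $C$, and filters the noisy result. For an $L$-smooth objective with initial gap $\Delta$, their main theorem bounds the expected squared gradient norm by
\begin{equation}\label{eq:old}
O\!\left(\frac{\Delta}{\eta T}+L\eta C^2+\frac{L\eta d\sigma_{DP}^2}{\Gamma_{DP}}
+\frac{G^2}{\Gamma_{SGD}}+\frac{\sigma^2}{\rho^2\Gamma_{SGD}}\right).
\end{equation}
Here $\eta$ is the step size, $G$ bounds the per-sample gradients, $\sigma^2$ bounds their variance, and $\rho^2\le k$. The factors $\Gamma$ depend on the filter and on an auto-correlation assumption. The last two terms do not shrink with the step size or the amount of data, and the variance reduction $\rho$ does not affect the $G^2$ term.

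The gain $\rho$ comes from assuming that the sampling noise is uncorrelated across iterations. We ask how much this assumption can give. Write
\[
\alpha=\frac{\sqrt{d\log(2/\delta)}}{n\epsilon},\qquad K=\frac{L\Delta}{\gamma^2},
\]
where $\gamma$ is a target gradient norm. We prove three results.

\begin{itemize}
\item \textbf{No floor.} Under smoothness, bounded variance and uncorrelated sampling noise, three of the five assumptions behind~\eqref{eq:old}, an $(\epsilon,\delta)$-DP method has
\[
\E\|\nabla f(\hat x)\|^2\lesssim \frac{(\alpha\sigma L\Delta)^{2/3}}{T^{1/3}}+\text{terms of lower order in }T.
\]
Theorem~\ref{thm:main} gives the full bound, including the case of correlated noise.

\item \textbf{A sharper bound for unbiased samples.} In this case
$O\bigl(K+\frac{\sigma^2}{\gamma^2}(\alpha K+\alpha^2K^2)\bigr)$ iterations suffice to reach gradient norm $\gamma$ (Theorem~\ref{thm:unb}).

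\item \textbf{A matching lower bound.} In high dimension, every method with private iterates needs each of these three terms, up to the factor $\log(2/\delta)$ in $\alpha$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

The rates below concern the squared gradient norm, with $L,\Delta,G,\sigma$ treated as constants.

\textbf{DP Noise Reduction:}
With bounded gradients, noisy gradient descent attains $O(\alpha)$~\cite{wang}. If each sample's loss is also smooth, variance reduction gives $\tilde O(\alpha^{4/3})$~\cite{arora,tran}, and an exponential-time warm start on a bounded domain gives $\tilde O(d^{1/3}\alpha^2)$~\cite{luw}. Filtering the released gradients improves problem-dependent factors~\cite{doppler,disk}. These results do not assume uncorrelated noise, and none tends to zero with $T$.

Our closest technical predecessors study user-level privacy, where averaging within a user allows less noise~\cite{levy}. We take our concentration test from the convex algorithm of Asi and Liu~\cite{asi}, which builds on FriendlyCore~\cite{friendly}. The use of the Huber mean as a low-sensitivity estimator is due to Zhao et al.~\cite{zhao}. Heavy-tailed user-level mean estimation and convex optimization are treated in~\cite{agarwal,lowy}.

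\textbf{Clipping Bias Reduction:}
Under bounded variance, clipped SGD has a floor of order $\min\{\sigma^2,\sigma^4/C^2\}$~\cite{koloskova}. Error feedback removes the bias under further assumptions, but a floor from DP noise remains~\cite{dice,islamov}. Averaging before clipping was proposed by Xiao et al.~\cite{xiao}. Bhusal et al.~\cite{bhusal} recently bounded its clipping residual under partially correlated noise, and we allow partial correlation in the same way. Our second clipping rule is a version of the individual privacy filter of Feldman and Zrnic~\cite{feldman}. What we add is an analysis of its bias.

\textbf{Lower Bounds:}
Our hard instance is a chain in the tradition of~\cite{carmon,arjevani}, analyzed by a score attack~\cite{cai}. Xia and Yuan~\cite{xia} use a related gate in a separate workspace for non-private zeroth-order bounds.

\section{Preliminaries}

We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$, and $\clip(v,C)=v\min\{1,C/\|v\|\}$.

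\subsection{Empirical Risk Minimization (ERM)}

A dataset $D$ has $n$ samples. At iteration $t$, sample $\xi$ supplies a gradient $g_t^{(\xi)}(x)\in\mathbb R^d$. In ERM, $g_t^{(\xi)}=\nabla f^{(\xi)}$ and $f=\avg f^{(\xi)}$. We also allow $g_t^{(\xi)}$ to depend on a random seed, such as a dropout mask, an augmentation, or a user's next example. Seeds are independent over the pairs $(t,\xi)$. The sampling noise is
\[
\zeta_t^{(\xi)}(x)=g_t^{(\xi)}(x)-\nabla f(x).
\]
In Assumptions~\ref{a:var} and~\ref{a:cor}, expectations are over a uniform $\xi\in D$ and the seeds, with the evaluation points held fixed.

\begin{assumption}[Smoothness]\label{a:smooth}
$\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{a:var}
For all $t$ and $x$, $\E\,\zeta_t^{(\xi)}(x)=0$ and $\E\|\zeta_t^{(\xi)}(x)\|^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

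\begin{assumption}[Noise Correlation]\label{a:cor}
For distinct iterations $t,t'$ in one momentum window,
$\E\langle\zeta_t^{(\xi)}(x_t),\zeta_{t'}^{(\xi)}(x_{t'})\rangle\le\tau^2$.
\end{assumption}

\begin{assumption}[Unbiased Samples]\label{a:unb}
For every $\xi$, $t$ and $x$, the vector $\zeta_t^{(\xi)}(x)$ has mean zero over its seed.
\end{assumption}

Assumption~\ref{a:smooth} implies $\|\nabla f(x_0)\|^2\le2L\Delta$. Assumption~5 of~\cite{xu} gives Assumption~\ref{a:cor} with $\tau=0$, while $\tau=\sigma$ always holds by Cauchy--Schwarz. Assumption~\ref{a:unb} implies $\tau=0$ and is not used in Theorem~\ref{thm:main}.

\subsection{Differential Privacy (DP)}

Two datasets are neighbors if they differ by replacing one sample. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors and all events $E$. For privacy, a sample is an arbitrary sequence of maps $g_t^{(\xi)}$. Thus the seeds are protected too, and privacy relies on none of the assumptions above.

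\begin{lemma}[AboveThreshold, {\cite[Theorem 3.23]{dr}}, rescaled]\label{lem:at}
Let $Q_1,\dots,Q_M$ each change by at most $2$ between neighbors, and fix $h\in\mathbb R$. Draw independent $\nu_0\sim\mathrm{Lap}(8/\epsilon)$ and $\nu_j\sim\mathrm{Lap}(16/\epsilon)$. Reporting the first $j$ with $Q_j+\nu_j<h+\nu_0$, or that there is none, is $(\epsilon/2,0)$-DP.
\end{lemma}

For the upper bounds and the privacy guarantee, we assume
\begin{equation}\label{eq:n}
0<\epsilon\le1,\qquad 0<\delta\le\tfrac12,\qquad n\epsilon\ge c_0\log(2T/\delta),
\end{equation}
with $c_0$ a large absolute constant. Then $n\ge20$ and $1/n\le\alpha$, and every $1\le M\le T$ satisfies
\begin{equation}\label{eq:fail}
(M+1)e^{-n\epsilon/400}+Me^{-n/5000}\le\frac{\delta}{2M}.
\end{equation}

\section{Motivation}

\noindent\textbf{Reducing DP Noise.}
Averaging over $k$ iterations shrinks the variance of a sample's gradient to at most
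\[
s^2:=\sigma^2/k+\tau^2 .
\]
It does not shrink the gradient itself. Clipping around the origin therefore leaves the DP noise proportional to the clipped gradient, however long the window is. To make the noise proportional to $s$, we must clip around a point near the unknown mean.

\noindent\textbf{Mitigating Clipping Bias.}
With $M$ releases at threshold $C$, the bias is about $s^2/C$ and the noise about $\alpha C\sqrt M$. The squared error is then at least of order $s^2\alpha\sqrt M$. The factor $\sqrt M$ pays for a sample that is extreme in every window. If samples are unbiased, we can drop such a sample, and only the window in which it is dropped contributes bias.

\section{Our Proposed Approach}

Algorithm~\ref{alg} splits training into $M$ windows of $k$ iterations and makes one release per window.

\begin{algorithm}[h]
\caption{Per-sample momentum with self-centered or budgeted clipping}\label{alg}
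\begin{algorithmic}[1]
\REQUIRE $x_0$, $M$, $k$, a clipping rule with sensitivity $S$, any data-independent $m_0$ with $\|m_0\|^2\le L\Delta$
\STATE $\eta=1/(2Lk)$, \ $\sigma_{DP}=4S\sqrt{\log(2/\delta)}/\epsilon$
\FOR{$j=1,\dots,M$}
\STATE $x_t=x_{t-1}-\eta\, m_{j-1}$ for $t=(j-1)k+1,\dots,jk$
\STATE $v_j^{(\xi)}=\frac1k\sum_{t=(j-1)k+1}^{jk}g_t^{(\xi)}(x_t)$ for every $\xi\in D$
\STATE Compute the aggregate $c_j$ by Rule I or Rule II
\STATE $m_j=c_j+w_j$, where $w_j\sim\mathcal N(0,\sigma_{DP}^2I_d)$
\ENDFOR
\RETURN $\hat x$ uniform on $\{x_k,x_{2k},\dots,x_{Mk}\}$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Rule I, Self-Centered Clipping (line 5):}
Given a threshold $C$, compute
\[
Q_j=\tfrac1n\,\#\bigl\{(\xi,\xi')\in D^2:\|v_j^{(\xi)}-v_j^{(\xi')}\|\le C/4\bigr\}.
\]
With $\nu_0,\nu_j$ as in Lemma~\ref{lem:at}, halt and return $x_0$ if $Q_j+\nu_j<0.88n+\nu_0$. Otherwise let $c_j$ be the least-norm solution of
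\begin{equation}\label{eq:psi}
\Psi(c):=\avg\clip\bigl(c-v_j^{(\xi)},C\bigr)=0 .
\end{equation}
This is a convex problem: $\Psi$ is the gradient of $\avg H(c-v_j^{(\xi)})$, where the Huber loss $H(u)$ equals $\|u\|^2/2$ for $\|u\|\le C$ and $C\|u\|-C^2/2$ otherwise. Set $S=3C\sqrt M/n$.

\smallskip
\noindent\textbf{Rule II, Budgeted Clipping (line 5):}
Given a budget $R$, set $S=2R/n$ and
\[
I_j^{(\xi)}=\mathbf 1\Bigl[\sum_{i\le j}\|v_i^{(\xi)}\|^2\le R^2\Bigr],\qquad
c_j=\avg I_j^{(\xi)}v_j^{(\xi)} .
\]

\section{Theoretical Analysis}

Let $y_j=x_{jk}$, and let $\mu_j$ be the average of $\nabla f(x_t)$ over window $j$. Put
\[
\bar\zeta_j^{(\xi)}=v_j^{(\xi)}-\mu_j,\qquad e_j=m_j-\mu_j,\qquad E_J=\sum_{j=1}^J\|e_j\|^2 .
\]
Write $\E_j$ for expectation given everything before window $j$. The iterates of that window are then fixed, so the vectors $\bar\zeta_j^{(\xi)}$ are independent over $\xi$. Expanding the square under Assumptions~\ref{a:var} and~\ref{a:cor} gives
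\begin{equation}\label{eq:mom}
\avg\E_j\bar\zeta_j^{(\xi)}=0,\qquad \avg\E_j\|\bar\zeta_j^{(\xi)}\|^2\le s^2 .
\end{equation}
We need three lemmas, proved in Appendix~\ref{app:lem}.

\begin{lemma}[Stability of Self-Centered Clipping]\label{lem:stab}
Suppose at least $3n/4$ of the $v_j^{(\xi)}$ lie within $C/4$ of a point $z$. Then the solution $c_j$ of~\eqref{eq:psi} lies in the closed ball $B(z,3C/4)$, and every $c$ in that ball satisfies $\|c_j-c\|\le\frac43\|\Psi(c)\|$.
\end{lemma}

\begin{lemma}[Accuracy of Self-Centered Clipping]\label{lem:acc}
If~\eqref{eq:mom} holds and $C\ge80s$, the solution of~\eqref{eq:psi} satisfies
\[
\E_j\|c_j-\mu_j\|^2\lesssim s^4/C^2+s^2/n .
\]
Moreover, $Q_j<0.96n$ has conditional probability at most $e^{-n/5000}$.
\end{lemma}

\begin{lemma}[Descent over Windows]\label{lem:desc}
Under Assumption~\ref{a:smooth}, for arbitrary vectors $m_1,m_2,\dots$ and every $J\ge0$,
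\[
\sum_{j=1}^J\|\nabla f(y_j)\|^2\le11L\Delta+2E_J,\qquad
\sum_{j=1}^{J+1}\|\mu_j\|^2\le22L\Delta+4E_J .
\]
\end{lemma}

\subsection*{Convergence Analysis}

\begin{theorem}[Convergence Bound]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:cor} and~\eqref{eq:n} hold, and put $A=\alpha\sqrt{L\Delta}$. With Rule I and the parameters chosen below, Algorithm~\ref{alg} uses at most $T$ iterations and
\[
\E\|\nabla f(\hat x)\|^2\lesssim
\frac{L\Delta}{T}+\frac{(\alpha\sigma L\Delta)^{2/3}}{T^{1/3}}
+\frac{(\alpha\sigma^2)^{2/5}(L\Delta)^{3/5}}{T^{2/5}}
+\tau A+(\tau^2A)^{2/3}.
\]
In particular, for $\tau=0$ every term decays with $T$.
\end{theorem}

\begin{proof}
\emph{Step 1: Error of one release.}
Take $C=80s\max\{1,(\alpha\sqrt M)^{-1/2}\}$, and consider first the run that ignores the halting test. Since $d\sigma_{DP}^2=144\alpha^2MC^2$ and $1/n\le\alpha$, Lemma~\ref{lem:acc} gives
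\[
\E\|e_j\|^2\lesssim s^4/C^2+s^2/n+\alpha^2MC^2\lesssim s^2(\alpha^2M+\alpha\sqrt M).
\]

\emph{Step 2: Halting is rare.}
The real run agrees with this one if every $Q_j\ge0.96n$ and every $|\nu_j|\le0.04n$. By Lemma~\ref{lem:acc} and~\eqref{eq:fail}, this fails with probability at most $1/M$. Halting returns $x_0$, so it adds at most $2L\Delta/M$ to the expected error. Lemma~\ref{lem:desc} now yields
\begin{equation}\label{eq:window}
\E\|\nabla f(\hat x)\|^2\lesssim\frac{L\Delta}{M}+s^2(\alpha^2M+\alpha\sqrt M).
\end{equation}

\emph{Step 3: Choice of the windows.}
Set $k=\lfloor T/M\rfloor$, so that $s^2\le2\sigma^2M/T+\tau^2$. Up to constants, the second term of~\eqref{eq:window} is at most the sum of $bM^p$ over the pairs
\[
(b,p)\in\bigl\{(\sigma^2\alpha^2/T,\,2),\ (\sigma^2\alpha/T,\,3/2),\ (\tau^2\alpha^2,\,1),\ (\tau^2\alpha,\,1/2)\bigr\}.
\]
Let $M_*$ be the minimum of $T$ and the numbers $(L\Delta/b)^{1/(1+p)}$ with $b>0$. If $M_*\ge1$, take $M=\lfloor M_*\rfloor$. Otherwise return $x_0$. In both cases the error is $O(L\Delta/M_*)$, and $L\Delta/M_*$ is the largest of the five stated terms.
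\end{proof}

\begin{remark}
The hypothesis $\tau=0$, inherited from~\cite{xu}, is strong. For deterministic continuous gradients, it cannot hold at arbitrarily close iterates unless the noise vanishes there. The large-$T$ conclusion is therefore mainly about randomized gradients, and the $\tau$ terms give the price of persistent differences between samples. Taking $\tau=\sigma$ and $k=1$ gives $L\Delta/T+\sigma A+(\sigma^2A)^{2/3}$ under smoothness and bounded variance alone.
\end{remark}

For unbiased samples, Rule II replaces $\alpha\sqrt M$ in~\eqref{eq:window} by $\alpha$. The proof is in Appendix~\ref{app:unb}.

\begin{theorem}[Convergence with Unbiased Samples]\label{thm:unb}
Let Assumptions~\ref{a:smooth}, \ref{a:var}, \ref{a:unb} and~\eqref{eq:n} hold. With a suitable rule and parameters, Algorithm~\ref{alg} uses at most $T$ iterations and, with probability at least $3/4$,
\[
\|\nabla f(\hat x)\|^2\lesssim\frac{L\Delta}{T}+\sqrt{\frac{\alpha\sigma^2L\Delta}{T}}+\frac{(\alpha\sigma L\Delta)^{2/3}}{T^{1/3}} .
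\]
Hence, for $K\ge1$, gradient norm $\gamma$ is reached with $T\lesssim K+\frac{\sigma^2}{\gamma^2}(\alpha K+\alpha^2K^2)$.
\end{theorem}

A \emph{method with private iterates} chooses each $x_t$ from its own randomness and all earlier answers, and then receives $g_t^{(\xi)}(x_t)$ for every $\xi$. After $T$ iterations it outputs $x_{T+1}$. The sequence $(x_1,\dots,x_{T+1})$ must be $(\epsilon,\delta)$-DP. This class contains DPSGD, DP-PMLF and Algorithm~\ref{alg}, and it places no restriction on clipping, filtering or the noise distribution.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c_1$ such that the following holds. Let $\epsilon\le1$, $\delta\le(\epsilon/d)^2$, $K\ge c_1$ and $d\ge c_1K\log(KT)$. Suppose a method with private iterates has $\|\nabla f(x_{T+1})\|\le\gamma$ with probability at least $3/4$ on every instance satisfying Assumptions~\ref{a:smooth}, \ref{a:var} and~\ref{a:unb}. Then
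\[
T\gtrsim K+\frac{\sigma^2}{\gamma^2}\bigl(\alpha_0K+\alpha_0^2K^2\bigr),\qquad\alpha_0=\frac{\sqrt d}{n\epsilon}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its instances have $\tau=0$, so the leading term of Theorem~\ref{thm:main} is also optimal in this class and regime, up to the logarithm.

\subsection*{Privacy Analysis}

\begin{theorem}[Privacy]\label{thm:priv}
Under~\eqref{eq:n} and $M\le T$, with either rule, the iterates and the output of Algorithm~\ref{alg} are jointly $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{proof}
Fix neighbors $D,D'$. By post-processing, it suffices to treat the releases $m_j$ and the halting time. Given the dataset, $c_j$ and $Q_j$ are functions of $m_1,\dots,m_{j-1}$.

Let $u_j$ be any functions of $m_1,\dots,m_{j-1}$ with $\sum_j\|u_j\|^2\le S^2$ always, and define
\[
\ell_J=\sum_{j\le J}\frac{\langle w_j,u_j\rangle+\|u_j\|^2/2}{\sigma_{DP}^2}.
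\]
This is the log-ratio of the Gaussian densities of $m_1,\dots,m_J$ with means $c_j(D)$ and $c_j(D)-u_j$. Its quadratic part is at most $S^2/(2\sigma_{DP}^2)\le0.1\epsilon$. Its linear part is a conditionally Gaussian martingale with total variance at most $S^2/\sigma_{DP}^2$. The exponential maximal inequality gives
\begin{equation}\label{eq:llr}
\Pr_D\Bigl[\max_J\ell_J>\epsilon/2\Bigr]\le\exp\Bigl(-\frac{(0.4\epsilon)^2\sigma_{DP}^2}{2S^2}\Bigr)\le\frac\delta2 .
\end{equation}

\emph{Rule II.} For fixed releases, the flags of a sample depend on that sample alone, and $\sum_j\|I_j^{(\xi)}v_j^{(\xi)}\|^2\le R^2$. So $u_j=c_j(D)-c_j(D')$ satisfies $\sum_j\|u_j\|^2\le(2R/n)^2$, and~\eqref{eq:llr} proves the claim.

\emph{Rule I.} Suppose $Q_j(D)\ge0.8n$. Some ball of radius $C/4$ then contains at least $0.8n$ momenta of $D$, hence at least $0.8n-1\ge3n/4$ momenta of $D'$. Lemma~\ref{lem:stab} applies to both datasets with the same center, and
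\[
\|c_j(D)-c_j(D')\|\le\tfrac43\bigl\|\Psi_D(c_j(D'))-\Psi_{D'}(c_j(D'))\bigr\|\le\frac{8C}{3n}.
\]
Put $u_j=c_j(D)-c_j(D')$ if $Q_j(D)\ge0.8n$, and $u_j=0$ otherwise. Then~\eqref{eq:llr} applies.

Let $J$ be the number of tests passed. The density of $(J,m_1,\dots,m_J)$ is the product of $J$ Gaussian densities and the probability that exactly $J$ tests pass with these releases held fixed. Each $Q_j$ has sensitivity at most $2$, so by Lemma~\ref{lem:at} the last factor changes by at most $e^{\epsilon/2}$ between $D$ and $D'$. The density ratio is therefore at most $e^\epsilon$ whenever $\ell_J\le\epsilon/2$ and $Q_j(D)\ge0.8n$ for all $j\le J$. The latter condition holds if all $|\nu_j|\le0.04n$. By~\eqref{eq:fail} and~\eqref{eq:llr}, both conditions hold with probability at least $1-\delta$ under $D$.
\end{proof}

\section{Conclusion and Future Work}

When the sampling noise is uncorrelated across iterations, per-sample momentum can remove both the clipping floor and the DP noise floor, provided the clipping is centered on the data. For unbiased samples, the resulting iteration complexity is optimal up to $\log(1/\delta)$ among methods with private iterates in high dimension.

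Our method uses every sample in each iteration, compares all pairs of momenta once per window under Rule I, and is tuned using $L,\Delta,\sigma,\tau$. We have not tested it empirically. Minibatch and parameter-free versions remain open, as does extending Theorem~\ref{thm:lower} to methods that hide their iterates.

\appendix

\section{Proofs of Lemmas~\ref{lem:stab}--\ref{lem:desc}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Each term of $\Psi$ is monotone, being the gradient of a convex function. On $B(z,3C/4)$, the terms of the points within $C/4$ of $z$ are not clipped. So $\Psi$ is $\frac34$-strongly monotone on this ball. For any unit vector $u$,
\[
\bigl\langle\Psi(z+\tfrac{3C}{4}u),u\bigr\rangle\ge\tfrac34\cdot\tfrac C2-\tfrac14C>0 .
\]
By monotonicity along rays, $\Psi$ has no zero outside the ball. Strong monotonicity and $\Psi(c_j)=0$ give the stated inequality.
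\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
All probabilities are conditional on the past. Let $N$ count the samples with $\|\bar\zeta_j^{(\xi)}\|>C/4$.

If $N\le n/4$, Lemma~\ref{lem:stab} with $z=c=\mu_j$ gives $\|c_j-\mu_j\|\le\frac43\|\Psi(\mu_j)\|$. We have $\|\clip(u,C)-u\|\le\|u\|^2/C$, so by~\eqref{eq:mom} the mean of $\Psi(\mu_j)$ has norm at most $s^2/C$. By independence its variance is at most $s^2/n$. This case contributes $O(s^4/C^2+s^2/n)$.

For the other case, $\operatorname{Var}N\le\E_jN\le16ns^2/C^2\le n/400$. Chebyshev's inequality gives $\Pr[N>n/4]\le400s^2/(nC^2)$. Let $Z=\avg\|\bar\zeta_j^{(\xi)}\|$, which has mean at most $s\le C$ and variance at most $s^2/n$. The Huber objective at $c_j$ is at most its value at $\mu_j$, and $C\|u\|-C^2/2\le H(u)\le C\|u\|$. Therefore $\|c_j-\mu_j\|\le C/2+2Z$. This case contributes
\[
O\bigl(C^2\Pr[N>n/4]+\operatorname{Var}Z\bigr)=O(s^2/n).
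\]

Finally, the expected fraction of samples with $\|\bar\zeta_j^{(\xi)}\|>C/8$ is at most $64s^2/C^2\le0.01$. By Hoeffding's inequality the fraction exceeds $0.02$ with probability at most $e^{-n/5000}$. Otherwise $Q_j\ge0.98^2n>0.96n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
We have $y_{j+1}=y_j-m_j/(2L)$, and the iterates of a window are equally spaced. Smoothness gives
\[
\|\mu_j-\nabla f(y_j)\|\le\tfrac14\|m_{j-1}\|,\qquad
\|\mu_{j+1}-\nabla f(y_j)\|\le\tfrac12\|m_j\| .
\]
For $j\ge1$, the smoothness inequality for $f$ and the first bound give
\begin{align*}
\|\nabla f(y_j)\|^2+\tfrac12\|m_j\|^2
&\le4L\bigl(f(y_j)-f(y_{j+1})\bigr)+\|m_j-\nabla f(y_j)\|^2\\
&\le4L\bigl(f(y_j)-f(y_{j+1})\bigr)+2\|e_j\|^2+\tfrac18\|m_{j-1}\|^2 .
\end{align*}
Since $\|m_0\|^2\le L\Delta$ and $\|\nabla f(y_0)\|^2\le2L\Delta$, we have $f(y_1)-\inf f\le(1+\frac1{\sqrt2}+\frac18)\Delta\le2\Delta$. Summing and adding the terms for $j=0$,
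\[
\sum_{j=0}^J\Bigl(\|\nabla f(y_j)\|^2+\tfrac38\|m_j\|^2\Bigr)\le11L\Delta+2E_J .
\]
This proves the first claim. The second follows from $\|\mu_{j+1}\|^2\le2\|\nabla f(y_j)\|^2+\frac12\|m_j\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unb}}\label{app:unb}

Here $s^2=\sigma^2/k$. We show that for every $M\le T$, one of the two rules gives, with probability at least $3/4$,
\begin{equation}\label{eq:goal}
\|\nabla f(\hat x)\|^2\lesssim\frac{L\Delta}{M}+s^2(\alpha+\alpha^2M).
\end{equation}
Step 3 of the proof of Theorem~\ref{thm:main}, with the pairs $(\sigma^2\alpha/T,1)$ and $(\sigma^2\alpha^2/T,2)$, then proves the theorem.

If $\alpha^2M>10^{-6}$, use Rule I. Then $\alpha\sqrt M\le10^3\alpha^2M$, and~\eqref{eq:goal} follows from~\eqref{eq:window} and Markov's inequality. Otherwise use Rule II with
\[
R^2=10^4\bigl(L\Delta+Ms^2+s^2/\alpha\bigr).
\]

\emph{Step 1: Bias arises only when a sample is dropped.}
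Let $\pi_j=\avg I_j^{(\xi)}$, with $\pi_0=1$, and let $Y_j=\avg I_j^{(\xi)}\bar\zeta_j^{(\xi)}$. Then
\begin{equation}\label{eq:e}
e_j=-(1-\pi_j)\mu_j+Y_j+w_j .
\end{equation}
The flag $I_{j-1}^{(\xi)}$ is determined before window $j$, and $\E_j\bar\zeta_j^{(\xi)}=0$ by Assumption~\ref{a:unb}. Hence
\[
\E_jY_j=-\avg\E_j\bigl[(I_{j-1}^{(\xi)}-I_j^{(\xi)})\bar\zeta_j^{(\xi)}\bigr].
\]
The differences of flags lie in $\{0,1\}$, so Cauchy--Schwarz gives $\|\E_jY_j\|^2\le s^2\E_j[\pi_{j-1}-\pi_j]$. The summands of $Y_j$ are conditionally independent, and $d\sigma_{DP}^2=64\alpha^2R^2$. Thus
\begin{equation}\label{eq:Y}
\E_j\|Y_j+w_j\|^2\le s^2\E_j[\pi_{j-1}-\pi_j]+s^2/n+64\alpha^2R^2 .
\end{equation}

\emph{Step 2: Few samples are dropped.}
Put $\Sigma_j=\sum_{i\le j}\|\mu_i\|^2$ and $\chi_j=\mathbf 1[\Sigma_j\le R^2/4]$. The indicator $\chi_j$ is nonincreasing in $j$ and determined before window $j$. Let $V=\avg\sum_{j\le M}\|\bar\zeta_j^{(\xi)}\|^2$, so $\E V\le Ms^2$.

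If $\chi_j=1$ and $I_j^{(\xi)}=0$, the triangle inequality gives $\sum_{i\le j}\|\bar\zeta_i^{(\xi)}\|^2>R^2/4$. So $\chi_j=1$ implies $1-\pi_j\le4V/R^2$. Telescoping gives $\sum_j\chi_j(\pi_{j-1}-\pi_j)\le4V/R^2$. By~\eqref{eq:Y}, the variable $U=\sum_j\chi_j\|Y_j+w_j\|^2$ satisfies
\[
\E U\le\bar U:=M\bigl(4s^4/R^2+s^2/n+64\alpha^2R^2\bigr).
\]
With probability at least $0.9$, both $V\le20Ms^2$ and $U\le20\bar U$. We work on this event. There, $\chi_j=1$ implies $1-\pi_j\le1/4$.

\emph{Step 3: Induction.}
Lemma~\ref{lem:desc} gives $\Sigma_1\le22L\Delta$, so $\chi_1=1$. If $\chi_J=1$, then~\eqref{eq:e} gives $E_J\le\Sigma_J/8+2U$. For $J<M$, Lemma~\ref{lem:desc} then gives $\Sigma_{J+1}\le22L\Delta+\Sigma_{J+1}/2+8U$. Consequently,
\[
\Sigma_{J+1}\le44L\Delta+320\bar U\le44L\Delta+1600Ms^2+20480\,\alpha^2MR^2\le R^2/4 ,
\]
and $\chi_{J+1}=1$. It follows that $\chi_M=1$ and $E_M\lesssim L\Delta+\bar U$. Applying Lemma~\ref{lem:desc} once more,
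\[
\frac1M\sum_{j=1}^M\|\nabla f(y_j)\|^2\lesssim\frac{L\Delta}{M}+\frac{s^4}{R^2}+\frac{s^2}{n}+\alpha^2R^2
\lesssim\frac{L\Delta}{M}+s^2(\alpha+\alpha^2M).
\]
The last step uses $R^2\ge s^2/\alpha$, $1/n\le\alpha$ and $\alpha^2\le1/M$. At least $90\%$ of the terms are at most ten times their average. So~\eqref{eq:goal} holds with probability at least $0.81$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build a function whose approximate stationary points contain $N$ short secret keys. Key $l$ can be learned only at an iterate that is correlated with a hidden vector $\theta_l$ of dimension at least $d/2$. The iterates must therefore reveal $N$ such vectors, and privacy limits how quickly they can.

\subsection*{The hard function}

Write $x=(z_0,z_1,\dots,z_N)$, with $z_0\in\mathbb R^p$ and $z_l\in\mathbb R^r$. Let $\hat z=z/\sqrt{1+\|z\|^2}$. This map has norm below $1$, and its first two derivatives are bounded by absolute constants. For unit vectors $u_l\in\mathbb R^r$ and $\theta_l\in\mathbb R^p$, set
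\[
a_l=\langle\hat z_l,u_l\rangle,\qquad b_l=\langle\hat z_0,\theta_l\rangle .
\]
Fix smooth nondecreasing functions $\phi$ and $\vartheta$. We require $\phi=0$ on $(-\infty,\frac18]$ and $\phi'=1$ on $[\frac14,1]$, and $\vartheta=0$ on $(-\infty,\frac14]$ and $\vartheta=\pi/2$ on $[\frac12,\infty)$. With $\psi=\sin^2\vartheta$, define
\begin{gather*}
W_l=(1-\psi(a_l))\prod_{i<l}\psi(a_i),\qquad H_l=16\bigl(b_l+\psi(b_l)(1+a_l)\bigr),\\
P=\sum_{l=1}^NW_lH_l,\qquad F_0=\tfrac12\|x\|^2-B\sum_{l=1}^N\phi(a_l),\qquad F=F_0-P .
\end{gather*}
For $X=(X_1,\dots,X_N)$, let $\partial_X$ denote the derivative in $\theta=(\theta_1,\dots,\theta_N)$ along $X$.

\begin{lemma}\label{lem:hard}
There are absolute constants $B,c_2\ge1$ such that:
\begin{enumerate}
\item[(a)] $F$ is $c_2$-smooth and $F(0)-\inf F\le c_2N$. Also $\|\nabla P\|\le c_2$, and $\|\partial_X\nabla P\|\le c_2$ whenever all $\|X_l\|\le1$.
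\item[(b)] If $\|\nabla F(x)\|<1$, then $a_l>1/2$ for every $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\vartheta_i=\vartheta(a_i)$ and consider the unit vector $\Xi=\bigotimes_{i=1}^N(\cos\vartheta_i,\sin\vartheta_i)$. The weight $W_l$ is the squared norm of $\Xi$ on the coordinates whose first cosine factor is in position $l$. These sets of coordinates are disjoint.

Differentiate along a unit direction $h=(h_0,\dots,h_N)$. Then $|\vartheta_i'|\lesssim\|h_i\|$ and $|\vartheta_i''|\lesssim\|h_i\|^2$. Since $(\cos,\sin)$ is orthogonal to $(-\sin,\cos)$,
\[
\|\Xi'\|^2=\sum_i(\vartheta_i')^2\lesssim1,\qquad
\|\Xi''\|^2\le\sum_i(\vartheta_i'')^2+3\Bigl(\sum_i(\vartheta_i')^2\Bigr)^2\lesssim1 .
\]
Hence $\sum_l(W_l+|W_l'|+|W_l''|)\lesssim1$. Each $H_l$ and each $\partial_XH_l$ is bounded, together with its first two derivatives in $x$. This bounds $P$, $\nabla P$, $\nabla^2P$ and $\partial_X\nabla P$.

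Varying $a_l$ alone in the same argument bounds $|\partial P/\partial a_l|$ by an absolute constant. Let $B$ be that constant plus $16$. The Hessian of $F_0$ is block diagonal with bounded blocks, and $F\ge-BN\phi(1)-O(1)$. This proves (a).

(b) We first prove the following, for a unit vector $w$:
\begin{equation}\label{eq:reg}
\lambda\ge16\ \text{ and }\ a:=\langle\hat z,w\rangle\le\tfrac12
\quad\Longrightarrow\quad\|z-\lambda\nabla_za\|\ge1 .
\end{equation}
Let $\kappa=\sqrt{1+\|z\|^2}$. The vector in question is $g=\kappa\hat z-\frac\lambda\kappa(w-a\hat z)$. So $\langle g,w\rangle=\kappa a-\lambda(1-a^2)/\kappa$, where $1-a^2\ge\kappa^{-2}$. There are three cases.
\begin{itemize}
\item If $a<-\frac12$, then $\langle g,w\rangle\le-\kappa/2-\lambda/\kappa^3\le-1$.
\item If $|a|\le\frac12$ and $\kappa^2\le\lambda$, then $\langle g,w\rangle\le-\lambda/(4\kappa)\le-1$.
\item If $|a|\le\frac12$ and $\kappa^2>\lambda$, then $\langle g,\hat z\rangle=\kappa-1/\kappa-\lambda a/\kappa^3\ge\kappa-3/(2\kappa)>1$.
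\end{itemize}
This proves~\eqref{eq:reg}.

Now $\nabla_{z_l}F=z_l-\lambda_l\nabla_{z_l}a_l$, with $\lambda_l=B\phi'(a_l)+\partial P/\partial a_l$. If some $a_l\in[\frac14,\frac12]$, then $\lambda_l\ge16$ and~\eqref{eq:reg} gives $\|\nabla F\|\ge1$.

Suppose no $a_i$ lies in this interval but some $a_l<\frac14$, and take the first such $l$. Then $P=H_l$ near $x$. If $b_l\le\frac12$, apply~\eqref{eq:reg} to $z_0$ with $\lambda=\partial H_l/\partial b_l\ge16$. If $b_l>\frac12$, apply it to $z_l$ with $\lambda_l=B\phi'(a_l)+16$. In both cases $\|\nabla F\|\ge1$.
\end{proof}

\subsection*{The hard instance}

Translate so that $x_0=0$. Let $N=\lfloor K/(4c_2^2)\rfloor$ and
\[
f(x)=\frac{4c_2\gamma^2}{L}\,F\Bigl(\frac{Lx}{2c_2\gamma}\Bigr).
\]
Then $f$ satisfies Assumption~\ref{a:smooth}, and its gradient is $2\gamma$ times that of $F$. So we may work with $F$, noise level $\bar\sigma=\sigma/(2\gamma)$ and target gradient norm $1/2$.

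Take $r=\lceil128\log(4N(T+1))\rceil$ and $p=d-Nr$. For large $c_1$, we have $N\gtrsim K$ and $p\ge d/2$. Independently, draw each $u_l$ uniformly from $\{\pm r^{-1/2}\}^r$ and each $\theta_l$ uniformly from the unit sphere. The per-sample gradients are
\[
g_t^{(\xi)}(x)=\nabla F_0(x)+\frac{\beta_t^{(\xi)}}{q}\bigl(\omega_t^{(\xi)}-\nabla P(x)\bigr),
\]
with independent seeds $\beta_t^{(\xi)}\sim\mathrm{Bernoulli}(q)$ and $\omega_t^{(\xi)}\sim\mathcal N(0,\varsigma^2I_d/d)$. They are unbiased, with variance at most $(1/q-1)c_2^2+\varsigma^2/q$.

If $\bar\sigma^2\ge c_2^2+1$, take $\varsigma=1$ and $q=(c_2^2+1)/\bar\sigma^2$. Otherwise take $\varsigma=\bar\sigma$ and $q=1$. In both cases Assumptions~\ref{a:var} and~\ref{a:unb} hold, and
\begin{equation}\label{eq:q}
\varsigma\lesssim1,\qquad\varsigma^2/q\gtrsim\bar\sigma^2 .
\end{equation}

\subsection*{Step 1: The iterates must visit every hidden vector}

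Call link $l$ \emph{open} at $x$ if $b_l\ge\frac14$ and $a_{l-1}\ge\frac14$, where $a_0=1$. Suppose link $l$ is not open at $x$ and $a_l<\frac18$. Near such a point, setting $u_l=0$ changes neither $F_0$ nor $P$.

Run the method with the same randomness against the gradients with $u_l=0$. These iterates are independent of $u_l$. By Hoeffding's inequality they all have $a_l<\frac18$, except with probability $(T+1)e^{-r/128}\le1/(4N)$. When they do, induction on $t$ shows that the real run has the same iterates up to and including the first one at which link $l$ is open. So with probability at least $3/4$, for every $l$, an iterate can have $a_l\ge\frac18$ only if link $l$ was open at an earlier iterate.

With probability at least $1/2$ the method also succeeds, and then Lemma~\ref{lem:hard}(b) gives $a_l(x_{T+1})>\frac12$ for all $l$. Every link must have opened by time $T$, each strictly after the previous one. Therefore
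\begin{equation}\label{eq:visit}
T\ge N,\qquad\Pr\Bigl[\max_{1\le t\le T}b_l(x_t)\ge\tfrac14\Bigr]\ge\tfrac12\quad\text{for all }l .
\end{equation}

\subsection*{Step 2: The iterates are correlated with the seeds}

Let $h_t$ be the value of $\hat z_0$ at $x_t$ for $1\le t\le T$, and let $h_0=0$. With $\lambda=16\log(T+1)$, define
\[
V_l=\frac{\sum_{t=0}^Te^{\lambda\langle h_t,\theta_l\rangle}h_t}{\sum_{t=0}^Te^{\lambda\langle h_t,\theta_l\rangle}},\qquad
X_l=V_l-\langle V_l,\theta_l\rangle\theta_l .
\]
Then $\|X_l\|\le1$. The softmax weights have entropy at most $\log(T+1)$, so $\langle V_l,\theta_l\rangle\ge\max_t\langle h_t,\theta_l\rangle-\frac1{16}$. The maximum is nonnegative, and~\eqref{eq:visit} gives $\E\langle V_l,\theta_l\rangle\ge\frac1{16}$.

For fixed iterates, $X_l$ is a smooth tangent field on the sphere. The Jacobian of $V_l$ in $\theta_l$ is $\lambda$ times a covariance matrix of trace at most $1$. Its spherical divergence therefore satisfies
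\[
\operatorname{div}X_l\le\lambda-(p-1)\langle V_l,\theta_l\rangle .
\]

Condition on the keys, the bits $\beta$ and the method's randomness. The iterates are then functions of the observations $\omega_t^{(\xi)}-\nabla P(x_t)$ with $\beta_t^{(\xi)}=1$. The joint density $\Lambda(\theta)$ of these observations is a product of Gaussian densities, and
\[
\partial_X\log\Lambda=\sum_\xi Z^{(\xi)},\qquad
Z^{(\xi)}=-\frac d{\varsigma^2}\sum_{t=1}^T\beta_t^{(\xi)}\bigl\langle\omega_t^{(\xi)},\partial_X\nabla P(x_t)\bigr\rangle .
\]
Integrate by parts on the product of spheres with the observations fixed, and then integrate over everything else. This gives
\begin{equation}\label{eq:signal}
\sum_\xi\E Z^{(\xi)}=-\sum_{l=1}^N\E\operatorname{div}X_l\ge N\Bigl(\frac{p-1}{16}-\lambda\Bigr)\gtrsim Nd .
\end{equation}

\subsection*{Step 3: Privacy limits this correlation}

Fix $\xi$ and write $Z=Z^{(\xi)}$. Given the keys, $\theta$ and all seeds, $Z$ is a function of the iterates. Its absolute value is at most
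\[
Z_{\max}=\frac{c_2d}{\varsigma^2}\sum_t\beta_t^{(\xi)}\|\omega_t^{(\xi)}\|,\qquad\text{and}\qquad
\E Z_{\max}\le\frac{c_2\,d\,qT}{\varsigma}.
\]
Let $Z'$ be the same function, evaluated at the iterates of a run in which the seeds of $\xi$ are redrawn. The two datasets are neighbors. Integrating the DP inequality over level sets gives
\[
\E Z_+\le e^\epsilon\,\E Z'_++\delta\,\E Z_{\max},\qquad
\E Z_-\ge e^{-\epsilon}\,\E Z'_--\delta\,\E Z_{\max}.
\]
The original $\omega_t^{(\xi)}$ are independent of the new run. Given that run, the keys, $\theta$ and the original bits, $Z'$ is a centered Gaussian with variance at most $c_2^2d\varsigma^{-2}\sum_t\beta_t^{(\xi)}$. Since $\sum_t\beta_t^{(\xi)}$ is an integer with mean $qT$, its square root has mean at most $\min\{qT,\sqrt{qT}\}$. Hence
\[
\E Z'_+=\E Z'_-\lesssim\frac{\sqrt d}{\varsigma}\min\{qT,\sqrt{qT}\}.
\]
Summing over $\xi$ and using~\eqref{eq:signal},
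\[
\varsigma Nd\lesssim n\epsilon\sqrt d\,\min\{qT,\sqrt{qT}\}+n\delta\,d\,qT .
\]

If the first term is the larger, then $\min\{qT,\sqrt{qT}\}\gtrsim\varsigma N\alpha_0$. If the second is, then $\delta\le(\epsilon/d)^2$ and $N\le d$ give
\[
qT\gtrsim\frac{\varsigma Nd^2}{n\epsilon^2}\ge\varsigma\max\{N\alpha_0,\,N^2\alpha_0^2\}.
\]
Because $\varsigma\lesssim1$, both cases imply $qT\gtrsim\varsigma^2(N\alpha_0+N^2\alpha_0^2)$. With~\eqref{eq:q}, \eqref{eq:visit} and $N\gtrsim K$, we conclude that
\[
T\gtrsim K+\frac{\sigma^2}{\gamma^2}\bigl(\alpha_0K+\alpha_0^2K^2\bigr).\qquad\qed
\]

\end{document}
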